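# Submodular Function Minimization When No Duel Can Be Repeated

Claude

*Autonomous unpublished manuscript*

## Abstract

A dueling oracle compares the values of a submodular function on two subsets of $[n]$ and returns a noisy bit. Existing algorithms compare nearby sets, and their analysis needs fresh noise whenever a pair recurs. We ask what is possible when each pair has only one outcome. Suppose that compared sets may differ in at most $k$ elements, with $k$ fixed. For both linear and sigmoid transfer functions, we show that the minimax error with $T$ duels is

$$\Theta\Big(\min\Big\{1,\ \frac{n^{3/2}}{\sqrt T}+\sqrt{\frac{\log n}{n^k}}\Big\}\Big).$$

Thus forbidding repetition costs only a constant factor until the error reaches a floor. The optimal algorithm uses exponential computation. A polynomial-time algorithm is optimal for $T\le n^{3+k/2}/\log^{3/2}n$. We also determine what can be done below the floor. For every fixed $\gamma>k/2$, a shortlist whose best member has expected error at most $n^{-\gamma}$ needs $n^{\Theta(\log n)}$ sets, and that many suffice.

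## 1 Introduction

A set function $f$ on $[n]=\{1,\dots,n\}$ is *submodular* when $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$ for all $S,S'$. Anonymous (n.d.) introduced submodular function minimization (SFM) with a *dueling oracle*, which reports which of two sets has the larger value, with an accuracy that depends on the gap. Their algorithms compare sets that differ in one element. For a linear transfer function they obtain error $O(n^{3/2}/\sqrt T)$, which is optimal among algorithms that compare only nearby sets.

That model assumes that asking the same question again gives an independent answer. A deterministic judge, or a user who remembers an earlier choice, gives the same answer. Locality makes this serious. If compared sets differ in at most $k$ elements, each set takes part in only $O(n^k)$ duels, so its value can be determined only to about $n^{-k/2}$. A subgradient is built from $n+1$ such values, and the robustness guarantee of El Halabi & Jegelka (2020) multiplies their error by $n$. This gives nothing for $k\le2$.

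We therefore ask: **how well can one minimize with local duels if no duel can be repeated?** Table 1 gives the answer for every budget. For $k=1$, the best error is $\Theta(\sqrt{\log n/n})$. It is reached with $\Theta(n^4/\log n)$ duels, and seeing all $n2^{n-1}$ outcomes improves it by at most a constant factor.

Table 1: Bounds for duels between sets at distance at most $k$. Errors are capped at 1. The last three rows are new and hold for both transfer functions.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Repetition, linear (Anonymous) | $O(n^{3/2}/\sqrt T)$ | $\Omega(n^{3/2}/\sqrt T)$ |
| Repetition, sigmoid (Anonymous) | $O(n^{7/5}/T^{2/5})$ | $\Omega(n^{3/2}/\sqrt T)$ |
| No repetition | $O(n^{3/2}/\sqrt T+\sqrt{\log n/n^k})$ | $\Omega(n^{3/2}/\sqrt T+\sqrt{\log n/n^k})$ |
| No repetition, polynomial time | $O(n^{3/2}/\sqrt T+n^{-k/4}\log^{3/4}n)$ | as in the row above |
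| Shortlist size for error $n^{-\gamma}$, $\gamma>k/2$ | $n^{O(\log n)}$ | $n^{\Omega(\log n)}$ |

The main idea is to replace the usual linear lower bound on $f$ by a nonlinear one that lies between it and $f$. The new bound averages each marginal value over many sets, chosen separately for each candidate minimizer. Its $n$ noise terms then form a convergent series. We estimate this bound for all $2^n$ candidates at once, with $O(n)$ duels and variance $O(n)$, and feed it to exponential weights. These are the same cost and variance that a subgradient estimate has when repetition is allowed.

The sigmoid case has a further obstacle, since a nonlinear transfer function cannot be inverted from one bit. We show that paths of three duels with unanimous outcomes simulate repeated duels exactly.

### 1.1 Related work

**SFM with noisy or comparative feedback.** Hazan & Kale (2012), Ito (2019) and Anonymous (n.d.) run stochastic gradient descent on the Lovász extension with unbiased or nearly unbiased estimates. Our Algorithm 2 adapts this approach. The $n^{3/2}/\sqrt T$ term of our lower bound is due to Anonymous (n.d.). Cohen-Addad et al. (2025) and Fox & Woodruff (2026) study noiseless comparisons, for linear objectives and symmetric submodular functions respectively.

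**Noise that cannot be resampled.** Braverman & Mossel (2008) study this model for sorting. Hassidim & Singer (2017) and Bhawalkar et al. (2025) study it for submodular *maximization* with a value oracle. The idea of averaging over perturbed sets comes from that line of work. For minimization, Blais et al. (2018) and El Halabi & Jegelka (2020) tolerate inexact values. The latter need accuracy $\epsilon/(8n)$ to reach error $\epsilon$.

**Estimating gaps from comparisons.** Hendrickx et al. (2019) relate estimation error to the resistance of the comparison graph, which suggests the scale $n^{-k/2}$. Estimating a log-probability by a harmonic number is classical (DeGroot, 1959; van Opheusden et al., 2020). Chayti et al. (2026) construct unbiased gap estimators from repeated comparisons. With repetition, such estimators already give a $T^{-1/2}$ rate for the sigmoid, and we do not claim that consequence as new. Exponential weights and its importance-weighted form follow Freund & Schapire (1997) and Auer et al. (2002).

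## 2 Preliminaries

### 2.1 Submodular functions

Throughout, $f:2^{[n]}\to[0,1]$ is submodular and $S^*$ is a minimizer. Write

$$\Delta_i(A)=f(A\triangle\{i\})-f(A).$$

Submodularity says that $\Delta_i$ is nonincreasing on the sets that omit $i$.

### 2.2 Lovász extension

An ordering of $[n]$ has prefixes $B_0\subset\dots\subset B_n$. Let $\tau(i)$ be the position of $i$, and define

$$g_i=\Delta_i(B_{\tau(i)-1}),\qquad G(x)=f(\varnothing)+\sum_i g_ix_i .$$

We identify sets with their indicator vectors. The Lovász extension is $\hat f(x)=\mathbb E_z f(\{i:x_i\ge z\})$, with $z$ uniform on $[0,1]$.

**Proposition 1** (Edmonds, 1970; Lovász, 1983). *We have $G(S)\le f(S)$ for every $S$, with equality on prefixes. If the ordering sorts $x\in[0,1]^n$ decreasingly, then $G(x)=\hat f(x)$.*

Applying this to $\{i:g_i>0\}$ and to $[n]$ shows that the positive and negative parts of $g$ each sum to at most 1. Hence $\|g\|_1\le2$ and $|G(S)|\le1$.

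## 3 Problem statement

Fix an integer $k\ge1$. Each unordered pair with $1\le|S\triangle S'|\le k$ has one outcome $o(S,S')=-o(S',S)\in\{\pm1\}$, with

$$\mathbb E\,o(S,S')=\rho(f(S)-f(S')).$$

Different pairs have independent outcomes. We call the collection of outcomes the *table*. The transfer function is known. It is either **linear**, $\rho(x)=ax$ with $0<a\le1$, or **sigmoid**, $\rho(x)=2/(1+e^{-bx})-1$ with $b>0$.

An algorithm adaptively reads at most $T$ entries and returns a set $\hat S$. Its error is $E_T=f(\hat S)-f(S^*)$. Expectations include the randomness of the table. Since answers can be stored, this is the model of Anonymous (n.d.) under their Restriction 1, with the added rule that no pair is submitted twice.

Constants $c,C$ and all implied constants depend only on $k$ and $\rho$, unless stated otherwise. We assume that $n$ is larger than such a constant, and put

$$\delta=\sqrt{\log n/n^k}.$$

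## 4 Linear transfer function

### 4.1 Algorithm

**Detours.** Write $A^i=A\triangle\{i\}$. Each $k$-subset $J$ of $[n]\setminus\{i\}$ gives a *detour* of three duels,

$$(A^i,\ A^i\triangle J),\qquad(A^i\triangle J,\ A\triangle J),\qquad(A\triangle J,\ A),$$

whose gaps add up to $\Delta_i(A)$. There are $D=\binom{n-1}{k}=\Theta(n^k)$ detours. Their interior sets are distinct, so together they form a collection $\mathcal D_i(A)$ of $3D$ distinct duels.

**Definition 1.** A *sampler* is a randomized procedure that, given $(A,i)$, reads some entries of $\mathcal D_i(A)$ and returns a number $X_i(A)$. Its *cost* is the number of entries read, and $|X_i(A)|$ is at most $C$ times the cost. It comes with a statistic $Z_i(A)$ and an event "$(A,i)$ is regular", both determined by $\mathcal D_i(A)$, such that:

- **(S1)** Changing one outcome changes $Z_i(A)$ by at most $C/D$. Over the random table, $|\mathbb EZ_i(A)-\Delta_i(A)|\le Ce^{-cD}$, and regularity fails with probability at most $Ce^{-cD}$.
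- **(S2)** For any fixed table in which $(A,i)$ is regular, $\mathbb EX_i(A)=Z_i(A)$, and the cost exceeds $s$ with probability at most $Ce^{-cs}$.

For linear $\rho$, choose a detour uniformly and return the sum of its outcomes divided by $a$. Let $Z_i(A)$ be the average of this quantity over all detours, and call every pair regular. This is a sampler.

**A nonlinear lower bound.** Fix an ordering and relabel the elements so that $B_j=\{1,\dots,j\}$. For a set $S$, let $j=j(S)$ be the smallest index minimizing $|S\triangle B_j|$. For each $i\in S\triangle B_j$, define

$$(s_i,I_i)=\begin{cases}(+1,\{j+1,\dots,i-1\})&i>j,\\(-1,\{i+1,\dots,j\})&i\le j,\end{cases}\qquad U_i=I_i\setminus(S\triangle B_j).$$

Put $q=2k+6$. For nonempty $U$, let $R_U$ be the set of values of $q$ independent uniform draws from $U$. Define

$$L(S)=f(B_j)+\sum_{i\in S\triangle B_j}s_i\,\mathbb E\,\Delta_i(B_{i-1}\triangle R_{U_i}).\tag{1}$$

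**Proposition 2.** *For every $S$ and every $i\in S\triangle B_j$, we have $|U_i|>|I_i|/2$. Moreover, $G(S)\le L(S)\le f(S)$.*

**Estimating $L$.** The following three steps do not depend on $S$. All draws and sampler calls use independent randomness.

1. For each $i$, draw $R\sim R_{[n]}$ and set $Y_i=X_i(B_{i-1}\triangle R)$.
2. For each $j\in\{0,\dots,n\}$, draw $R\sim R_{[n]}$. Walk from $B_j$ to $B_j\triangle R$ one element at a time, call the sampler on each step, and let $V_j$ be the sum.
3. For each $i$, draw $h_i\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$ with probabilities $p_h\propto\sqrt h$. Let $N_{i,h}=\{i'\in[n]:0<|i'-i|\le h\}$. Draw $R_i\sim R_{N_{i,h_i}}$ and set $W_i=X_i(B_{i-1}\triangle R_i)$.

For any $S$, with $j=j(S)$, set

$$\hat L(S)=\sum_{i\le j}Y_i-V_j+\sum_{i\in S\triangle B_j}s_i\omega_iW_i,\qquad \omega_i=\frac{\mathbb 1\{h_i=h,\ R_i\subseteq U_i\}}{p_h}\Big(\frac{|N_{i,h}|}{|U_i|}\Big)^q.\tag{2}$$

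In $\omega_i$, the number $h$ is the least power of two with $h\ge|I_i|$.

Both algorithms below first replace $T$ by $\min\{T,n^{k+3}\}$. They run $T'=\lfloor c_0T/n\rfloor$ rounds with $\eta=1/\sqrt{T'}$, where $c_0>0$ is a small constant. They return $\varnothing$ if $T<n^3$ or if the budget runs out.

> **Algorithm 1: Exponential weights on the nonlinear lower bound**
>
> 1. Let $\mu_1$ be uniform on $2^{[n]}$.
> 2. For $t=1,\dots,T'$:
>    - Set $x_t=\mathbb E_{S\sim\mu_t}\mathbf 1_S$ and order the elements by decreasing $x_t$.
>    - Form $\hat L_t$ by (2).
>    - Set $\mu_{t+1}(S)\propto\mu_t(S)e^{-\eta\hat L_t(S)}$.
> 3. Return $\{i:x_{t,i}\ge z\}$ for uniform $t\in[T']$ and $z\in[0,1]$.

> **Algorithm 2: Gradient descent with random ties**
>
> 1. Set $x_1=0$ and $m=\lceil(\delta\log n)^{-1/2}\rceil$.
> 2. For $t=1,\dots,T'$:
>    - Set $x'_t=\lfloor mx_t\rfloor/m$. Order the elements by decreasing $x'_t$, breaking ties uniformly at random.
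>    - Set $\hat g_{t,i}=X_i(B_{\tau(i)-1})$ for each $i$.
>    - Let $x_{t+1}$ be the projection of $x_t-\eta\hat g_t$ onto $[0,1]^n$.
> 3. Return $\{i:x'_{t,i}\ge z\}$ for uniform $t\in[T']$ and $z\in[0,1]$.

### 4.2 Upper bound

**Theorem 1.** *With any sampler, and in particular for linear $\rho$, Algorithm 1 satisfies*

$$\mathbb E[E_T]=O\Big(\frac{n^{3/2}}{\sqrt T}+\sqrt{\frac{\log n}{n^k}}\Big).$$

Algorithm 1 stores $2^n$ weights. Algorithm 2 runs in polynomial time, but our bound for it has a higher floor.

**Theorem 2.** *With any sampler, Algorithm 2 satisfies $\mathbb E[E_T]=O(n^{3/2}/\sqrt T+n^{-k/4}\log^{3/4}n)$.*

## 5 Sigmoid transfer function

### 5.1 Algorithm

Only the sampler changes. Call a detour *positive* if all three outcomes are $+1$, *negative* if all are $-1$, and *unanimous* in either case. Under the sigmoid, a duel with gap $x$ has odds $e^{bx}$. Hence every detour for $(A,i)$ satisfies

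$$\Pr(\text{positive})/\Pr(\text{negative})=e^{b\Delta_i(A)}.\tag{3}$$

The unknown values at its two interior sets cancel.

The sampler examines the detours in uniformly random order until it has seen both a positive and a negative one, or until none remain. Among the unanimous detours seen, let the initial run of equal signs have sign $s$ and length $r$. The sampler returns $sH_r/b$, where $H_r=\sum_{l=1}^r1/l$. It returns 0 if no detour is unanimous.

**Proposition 3.** *This procedure is a sampler in the sense of Definition 1.*

### 5.2 Upper bound

Proposition 3 immediately gives the following.

**Theorem 3.** *For sigmoid $\rho$, Algorithms 1 and 2 satisfy the bounds of Theorems 1 and 2.*

## 6 Lower bound

Both terms in Theorem 1 are necessary, including the logarithm.

**Theorem 4.** *Let $\rho$ be linear or sigmoid. For every $T$ and every algorithm, some submodular $f:2^{[n]}\to[0,1]$ has*

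$$\mathbb E[E_T]=\Omega\Big(\min\Big\{1,\ \frac{n^{3/2}}{\sqrt T}+\sqrt{\frac{\log n}{n^k}}\Big\}\Big).$$

## 7 Shortlists below the floor

The instance behind the second term has only about $n^{1/4}$ candidate minimizers. One might therefore hope to pass the floor by giving a short list to a more accurate evaluator. Define the error of a list as the error of its best member. The next theorem shows that no list of polynomial size improves the exponent $k/2$, while lists of quasi-polynomial size reach every exponent.

**Theorem 5.** *Let $\rho$ be linear or sigmoid, and fix $\gamma>k/2$. Implied constants may also depend on $\gamma$.*

1. *Some algorithm reads $n^{O(\log n)}$ outcomes and returns $n^{O(\log n)}$ sets with expected error at most $n^{-\gamma}$ for every $f$.*
2. *Every algorithm with this error guarantee needs lists of size $n^{\Omega(\log n)}$, even if it reads the whole table.*

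## 8 Conclusion and open questions

We have determined, up to constants, the minimax error of SFM with local duels that cannot be repeated. Two questions remain. First, can a polynomial-time algorithm use the optimal number of duels all the way down to the floor? Second, does the same rate hold for other smooth transfer functions, such as the probit? Our upper bounds use $\rho$ only through Definition 1, but both of our samplers rely on an exact cancellation along detours.

## References

Anonymous. Submodular function minimization with dueling oracle. Manuscript under double-blind review, n.d.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

K. Bhawalkar, Y. Cai, Z. Feng, C. Liaw, and T. Lin. A unified approach to submodular maximization under noise. arXiv:2510.21128, 2025.

E. Blais, C. Canonne, T. Eden, A. Levi, and D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. *SODA*, 2018.

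M. Braverman and E. Mossel. Noisy sorting without resampling. *SODA*, 2008.

E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

M. DeGroot. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.*, 1959.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

M. El Halabi and S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. *ICML*, 2020.

J. Fox and D. Woodruff. Symmetric submodular minimization from comparisons. arXiv:2610.10518, 2026.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.

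A. Hassidim and Y. Singer. Submodular optimization under noise. *COLT*, 2017.

E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 2012.

J. Hendrickx, A. Olshevsky, and V. Saligrama. Graph resistance and learning from pairwise comparisons. *ICML*, 2019.

S. Ito. Submodular function minimization with noisy evaluation oracle. *NeurIPS*, 2019.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

B. van Opheusden, L. Acerbi, and W. J. Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Comput. Biol.*, 2020.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A Omitted proofs

### A.1 Proof of Proposition 2

If $i>j$, replace $B_j$ by $B_i$. If $i\le j$, replace it by $B_{i-1}$. In both cases, membership in the symmetric difference with $S$ flips exactly on $I_i\cup\{i\}$. The elements of $U_i$ enter it and the others leave it. Minimality of $j$ gives $|U_i|\ge|I_i|+1-|U_i|$, which is the first claim.

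For arbitrary sets $R_i\subseteq U_i$, consider

$$f(B_j)+\sum_{i\in S\triangle B_j}s_i\Delta_i(B_{i-1}\triangle R_i).\tag{4}$$

For $i>j$ the set $R_i$ is removed from $B_{i-1}$, and for $i\le j$ it is added. By submodularity, (4) is therefore nondecreasing in each $R_i$. When all $R_i$ are empty, it equals $G(S)$.

Now take $R_i=U_i$ for all $i$. For $i>j$ we have $B_{i-1}\setminus U_i=B_j\cup(S\cap B_{i-1})$, so these terms telescope to $f(S\cup B_j)-f(B_j)$. For $i\le j$ we have $B_{i-1}\cup U_i=B_{i-1}\cup(S\cap B_j)$, so these terms telescope to $f(S\cap B_j)-f(B_j)$. Thus (4) equals

$$f(S\cup B_j)+f(S\cap B_j)-f(B_j)\le f(S).$$

Since $L(S)$ is an average of values of (4), the second claim follows. ∎

### A.2 The noise in the table

Put $\zeta_i(A)=Z_i(A)-\Delta_i(A)$. By (S1), $|\zeta_i(A)|\le C$ for every table. For a distribution $\nu$ on sets, let $\kappa(\nu)=\Pr(|A\triangle A'|\le2k+2)$, where $A,A'\sim\nu$ are independent.

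**Lemma 1.** *For fixed $\nu$, $i$ and $t>0$,*

$$\Pr\big(|\mathbb E_{A\sim\nu}\zeta_i(A)|>t+Ce^{-cD}\big)\le2\exp(-cDt^2/\kappa(\nu)).$$

*Proof.* Changing the outcome of a duel $e$ changes the average by at most $c_e=(C/D)\Pr_\nu(e\in\mathcal D_i(A))$. All sets occurring in $\mathcal D_i(A)$ lie within distance $k+1$ of $A$. Hence

$$\sum_ec_e^2=\frac{C^2}{D^2}\,\mathbb E|\mathcal D_i(A)\cap\mathcal D_i(A')|\le\frac{3C^2\kappa(\nu)}D.$$

Apply McDiarmid's inequality and the bias bound in (S1). ∎

Given a constant $K$, call a set $A$ *reliable* if both of the following hold.

- **(R1)** For all $i$ and all $A'$ within distance $q$ of $A$, the pair $(A',i)$ is regular and $|\zeta_i(A')|\le K\delta$.
- **(R2)** For all $i$ and all nonempty $U\subseteq[n]$, we have $|\mathbb E_{R_U}\zeta_i(A\triangle R_U)|\le K\delta|U|^{-3/2}$.

Unreliable sets may exist. The next lemma shows that an adaptive algorithm is unlikely to find one.

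**Lemma 2.** *For every constant $\beta>0$ there is a constant $K$ with the following property. If an algorithm reads at most $n^\beta$ outcomes and names at most $n^\beta$ sets, then it names an unreliable set with probability at most $n^{-\beta}$.*

*Proof.* First fix $A$, and let $u=|U|$. Suppose two independent copies of $R_U$ are within distance $2k+2$. Then at least $q-2k-2=4$ draws of the second copy repeat an earlier draw of either copy. Each does so with conditional probability at most $2q/u$. So the law of $A\triangle R_U$ has $\kappa\le Cu^{-4}$.

By Lemma 1 with $t=K\delta u^{-3/2}/2$, the inequality in (R2) fails for a given $(i,U)$ with probability at most $2n^{-cK^2u}$. There are at most $n^{u+1}$ such pairs for each $u$. Condition (R1) involves polynomially many events, controlled by (S1) and by Lemma 1 for point masses. So for any constant $\beta'$, a large enough $K$ makes a fixed $A$ unreliable with probability at most $n^{-\beta'}$.

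Reliability of $A$ depends only on duels whose two sets lie within distance $r=q+k+1$ of $A$. Call these duels *near* $A$. Say that $A$ is *approached* if the algorithm ever names $A$ or requests a duel near $A$. To decide whether this happens, it suffices to run the algorithm until the first such moment. That run uses only internal randomness and outcomes that are not near $A$. So being approached is independent of being reliable.

In any run, at most $n^\beta(1+(n+1)^r)$ sets are approached. The expected number of approached unreliable sets is at most $n^{-\beta'}$ times this. Take $\beta'=2\beta+r+1$. ∎

A *subcube* is a family $\{A\cup R:R\subseteq F\}$ with $A\cap F=\varnothing$. A *slice* is the part of a subcube in which $|R|$ has a prescribed value.

**Lemma 3.** *For every constant $\beta>0$ there is an integer $w=O_\beta(\log n)$ such that the following holds with probability at least $1-e^{-n}$. For every $i$, the average of $\zeta_i$ over every subcube or slice with at least $2^w$ members is at most $n^{-\beta}$ in absolute value.*

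*Proof.* The uniform distribution on such a family has $\kappa\le(n+1)^{2k+2}2^{-w}$. There are at most $(n+2)3^n$ families. Choose the least $w$ with $2^w\ge n^{2\beta+2k+4}$, and apply Lemma 1 with $t=n^{-\beta}/2$ and a union bound. ∎

### A.3 Proof of Theorem 1

Let $\bar f(A)=\mathbb Ef(A\triangle R_{[n]})$.

**Lemma 4.** *Fix a table and an ordering all of whose prefixes are reliable. Let $\bar L(S)=\mathbb E\hat L(S)$. For every $S$ and every $0<\eta\le c/\sqrt n$,*

$$|\bar L(S)-L(S)+\bar f(\varnothing)|\le C\delta,\qquad \mathbb Ee^{-\eta\hat L(S)}\le e^{-\eta\bar L(S)+C\eta^2n}.$$

*Proof.* All sampler calls are within distance $q$ of a prefix, so (S2) applies to them.

By (R2) with $U=[n]$, the mean of $Y_i$ is within $K\delta n^{-3/2}$ of $\bar f(B_i)-\bar f(B_{i-1})$. By (R1), the mean of $V_j$ is within $qK\delta$ of $\bar f(B_j)-f(B_j)$. So the first two terms of (2) have total mean $f(B_j)-\bar f(\varnothing)+O(\delta)$.

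Next, $U_i\subseteq N_{i,h}$. The weight $\omega_i$ is the indicator of an event divided by its probability, and given that event, $R_i$ has the law of $R_{U_i}$. Therefore

$$\mathbb E[\omega_iW_i]=\mathbb EZ_i(B_{i-1}\triangle R_{U_i}).$$

Each value of $|I_i|$ occurs for at most two elements $i$. By (R2) and Proposition 2, the total bias of these terms is at most

$$2K\delta\sum_{l\ge1}(l/2)^{-3/2}=O(\delta).$$

This proves the first claim.

For the second, note that $|N_{i,h}|\le2h\le4|I_i|\le8|U_i|$ and $p_h\ge c\sqrt{h/n}$. Hence $\omega_i\le C\sqrt{n/|I_i|}$. Since $\mathbb E\omega_i=1$,

$$\sum_i\mathbb E\omega_i^2\le2C\sum_{l=1}^n\sqrt{n/l}=O(n).$$

Given the table, the summands of (2) are independent. Each has the form $\omega X$ with $|\omega|\le C\sqrt n$, where $X$ has a uniform exponential tail conditionally on $\omega$. For $Y_i$ and $V_j$ the weight is $\pm1$. The inequality $e^z\le1+z+z^2e^{|z|}$ now gives, for $\eta\le c/\sqrt n$,

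$$\mathbb Ee^{-\eta\omega X}\le\exp\big(-\eta\,\mathbb E[\omega X]+C\eta^2\,\mathbb E\omega^2\big).$$

Multiply over the summands. ∎

*Proof of Theorem 1.* The bound is trivial for $T<n^3$, and at $T=n^{k+3}$ its first term is at most $\delta$. So assume $n^3\le T\le n^{k+3}$. Then $\eta=O(1/n)$, as Lemma 4 allows.

First run the algorithm without enforcing the budget. It makes at most $(q+3)nT'$ sampler calls, each of cost at most $3D$. Apply Lemma 2 with $\beta=2k+4$, naming the prefixes of every round. Let $t_0$ be the number of rounds before the first one with an unreliable prefix, and let $t_0=T'$ if there is none. Then $\Pr(t_0<T')\le n^{-\beta}$.

Condition on the table. The event $t\le t_0$ is determined before the sampling in round $t$. Define

$$\Phi_t=\log\sum_S\exp\Big(-\eta\sum_{s<t}\hat L_s(S)\Big).$$

For $t\le t_0$, Jensen's inequality and Lemma 4 give

$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]\le\log\mathbb E_{S\sim\mu_t}e^{-\eta\bar L_t(S)}+C\eta^2n\le-\eta\,\mathbb E_{S\sim\mu_t}\bar L_t(S)+C'\eta^2n.$$

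The last step is Hoeffding's lemma, which applies because $|\bar L_t|\le C$.

We also have $\Phi_1=n\log2$ and $\Phi_{t_0+1}\ge-\eta\sum_{t\le t_0}\hat L_t(S^*)$. Summing over the rounds yields

$$\mathbb E\sum_{t\le t_0}\Big(\mathbb E_{S\sim\mu_t}\bar L_t(S)-\bar L_t(S^*)\Big)\le\frac n\eta+C'\eta nT'=O(n\sqrt{T'}).$$

By Lemma 4 and Propositions 1 and 2, each summand is at least

$$\mathbb E_{S\sim\mu_t}G_t(S)-f(S^*)-2C\delta=\hat f(x_t)-f(S^*)-2C\delta.$$

After averaging over the table, the expected error is $O(n/\sqrt{T'}+\delta+n^{-\beta})$, which is the claimed bound.

It remains to enforce the budget. By (S2), each call in the first $t_0$ rounds satisfies $\mathbb E[e^{c\cdot\text{cost}}\mid\text{table, past}]\le C$. Their total cost therefore exceeds $T$ with probability at most $C^{(q+3)nT'}e^{-cT}$. This is at most $e^{-cT/2}$ when $c_0$ is small. Enforcing the budget thus adds at most $n^{-\beta}+e^{-cT/2}$ to the error. ∎

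### A.4 Proof of Theorem 2

The range of $T$ and the budget are handled as in A.3. Apply Lemmas 2 and 3 with $\beta=2k+4$. Let $x^*=\mathbf 1_{S^*}$, and let $g_t$ be the vector $g$ for the ordering of round $t$. The standard bound for projected gradient descent (Zinkevich, 2003) is

$$\sum_t\langle\hat g_t,x_t-x^*\rangle\le\frac n{2\eta}+\frac\eta2\sum_t\|\hat g_t\|_2^2.\tag{5}$$

Samples are always bounded by $CD$, so (S2) gives $\mathbb E\|\hat g_t\|_2^2\le Cn+CnD^2n^{-\beta}=O(n)$. The ordering sorts $x'_t$, and $\|g_t\|_1\le2$. Hence

$$\langle g_t,x_t-x^*\rangle\ge\hat f(x'_t)-f(S^*)-2/m.\tag{6}$$

It remains to bound the bias. By (S2), up to an error $O(nDn^{-\beta})$,

$$\mathbb E\langle\hat g_t-g_t,x_t-x^*\rangle=\mathbb E\sum_i\zeta_i(B_{\tau(i)-1})(x_{t,i}-x_i^*).$$

Call $i$ *exposed* if it is among the first $w$ or last $w$ elements of its tie class. There are at most $m+1$ classes. By (R1), the exposed elements contribute at most $2w(m+1)K\delta+O(n^{1-\beta})$ in absolute value.

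For an unexposed $i$, condition on the table, on $x_t$, and on the rank of $i$ in its class. Then $B_{\tau(i)-1}$ is uniform on a slice with at least $\binom{2w}w\ge2^w$ members. By Lemma 3, the unexposed elements contribute $O(n^{1-\beta}+ne^{-n})$.

Combining these bounds with (5) and (6), the expected error is $O(n/\sqrt{T'}+1/m+m\delta\log n)$. The choice of $m$ completes the proof. ∎

### A.5 Proof of Proposition 3

Let $M_+$ and $M_-$ count the positive and negative detours, and put $M=M_++M_-$. Given the table, the sampler's mean is a function $\phi(M_+,M_-)$. We first identify this function.

Suppose that the $M$ signs are independent, each positive with probability $p$. In the quantity $sH_r$, the term $\pm1/l$ appears exactly when the first $l$ signs agree. So

$$b\,\mathbb E\phi(M_+,M_-)=\sum_{l=1}^M\frac{p^l-(1-p)^l}l.\tag{7}$$

On the other hand, $H_r=\int_0^1(1-y^r)/(1-y)\,dy$. Substituting $v=1-p+py$ gives

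$$\mathbb EH_{M_+}=\int_{1-p}^1\frac{1-v^M}{1-v}\,dv=\sum_{l=1}^M\frac{1-(1-p)^l}l.$$

Thus $H_{M_+}-H_{M_-}$ also has expectation (7), for every $p$. The polynomials $p^l(1-p)^{M-l}$, $0\le l\le M$, are linearly independent. Therefore $\phi=(H_{M_+}-H_{M_-})/b$.

Each detour is positive with probability at least $\lambda=(1+e^b)^{-3}$, and likewise negative. Put $d=\lceil\lambda D/2\rceil$. Call $(A,i)$ regular if $M_+,M_-\ge d$, and define

$$Z_i(A)=\big(H_{\max\{M_+,d\}}-H_{\max\{M_-,d\}}\big)/b.$$

For a regular pair, $Z_i(A)=\phi$, and the sampler examines more than $l$ detours with probability at most $2(1-\lambda/2)^l$. This proves (S2). The output is at most $1/b$ times the cost in absolute value, since $H_r\le r$.

The detours are independent, so regularity fails with probability at most $Ce^{-cD}$. Changing one outcome changes $Z_i(A)$ by at most $2/(bd)$.

Finally, condition on which detours are unanimous. By (3), their signs are independent with a common $p$ satisfying $p/(1-p)=e^{b\Delta_i(A)}$. The infinite version of the series (7) sums to $\log(p/(1-p))=b\Delta_i(A)$. Its tail after $M$ terms is at most $Ce^{-cM}$, because $p$ is bounded away from 0 and 1. Irregular tables contribute only $O(e^{-cD}\log D)$ to the bias. This proves (S1). ∎

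### A.6 Proof of Theorem 4

All functions in our lower bounds take values in $[0,1/2]$. The outcome probabilities are then bounded away from 0 and 1. So for two such functions, the KL divergence of one duel is at most $C$ times the squared difference of its gaps. For the laws $P_f,P_{f'}$ of the entire tables, this gives

$$\mathrm{KL}(P_f\|P_{f'})\le Cn^k\sum_S(f(S)-f'(S))^2.\tag{8}$$

It suffices to prove the two terms separately.

**The budget term.** This is the argument of Anonymous (n.d.), written for general $k$. For $v\in\{\pm1\}^n$ and $\epsilon\le1$, let

$$f_v(S)=\frac14+\frac\epsilon{4n}\sum_{i\in S}v_i.$$

We may assume that no entry is read twice. Flipping $v_i$ changes the gap of $(S,S')$ only if $i\in S\triangle S'$, and then by $\epsilon/(2n)$. By the chain rule, the KL divergences from the transcript under $v$ to the transcripts under its $n$ neighbors sum to at most $CkT\epsilon^2/n^2$.

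Take $\epsilon=c\min\{1,n^{3/2}/\sqrt T\}$. By Pinsker's and Jensen's inequalities, the average total variation distance to a neighbor is at most $1/2$. For uniform $v$, the output therefore misplaces at least $n/4$ elements in expectation. Each costs $\epsilon/(4n)$, so the expected error is at least $\epsilon/16$.

**The floor.** Let $\psi_B(S)$ be 1 if neither of $S$ and $B$ contains the other, and 0 otherwise. This function is submodular. Indeed, if two sets are both comparable with $B$, then so are their union and intersection. If exactly one is, then so is at least one of the union and the intersection. If neither is, the inequality is trivial.

The function $\psi_B$ stays submodular when its value at $B$ is lowered by 1, because

$$\psi_B(S)-\mathbb 1\{S=B\}=\min\{1,|S\setminus B|\}+\min\{1,|B\setminus S|\}-1.$$

Let $m=\lceil n^{1/4}\rceil$ and $\epsilon=c\delta$. Define

$$f_0=\frac14+\epsilon\sum_{l=1}^m\psi_{[l]},\qquad f_j(S)=f_0(S)-\epsilon\,\mathbb 1\{S=[j]\}\quad(1\le j\le m).$$

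These functions are submodular. Their values lie in $[0,1/2]$ because $m\delta\to0$. We have $f_j([j])=1/4-\epsilon$, and every other value of $f_j$ is at least $1/4$.

By (8), $\mathrm{KL}(P_{f_j}\|P_{f_0})\le Cc^2\log n\le\frac14\log m$ for small $c$. For uniform $j$, Fano's inequality shows that any estimate based on the whole table misses $[j]$ with probability at least $1/2$. The expected error is at least $\epsilon/2$. ∎

### A.7 Proof of Theorem 5

**Part 1.** Take $w$ from Lemma 3 with $\beta=\gamma+2$, and assume that the event of that lemma holds. Fix an ordering and relabel so that $B_j=[j]$. Call $S$ *far* if $|S\triangle B_j|\ge2w$ for $j=|S|$.

For a far $S$, the sets $S\setminus B_j$ and $B_j\setminus S$ have equal size, at least $w$. Let $P$ and $Q$ consist of their first $w$ elements, respectively. For independent uniform subsets $P'\subseteq P$ and $Q'\subseteq Q$, define

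$$\Lambda(S)=\mathbb E\Big[f(P')+\sum_{i\in S\setminus P'}\Delta_i\big((B_{i-1}\cup P')\setminus Q'\big)\Big].$$

We claim that $G(S)\le\Lambda(S)\le f(S)$. The argument of $\Delta_i$ contains $P'\cup(S\cap B_{i-1})$. Shrinking it to that set can only increase the bracket, which then telescopes to $f(S)$. In the other direction, replacing $Q'$ by $\varnothing$ can only decrease the bracket, which then equals

$$f([n])-\sum_{i\notin S}\Delta_i(B_{i-1}\cup P')\ \ge\ f([n])-\sum_{i\notin S}\Delta_i(B_{i-1})=G(S).$$

Next we estimate $\Lambda$. Given $i\notin P'$, the argument of $\Delta_i$ is uniform on a subcube. Its free coordinates include all of $P$ if $i\le j$, and all of $Q$ if $i>j$. By Lemma 3, replacing $\Delta_i$ by $Z_i$ changes each term by at most $n^{-\beta}$.

For the term $\mathbb Ef(P')$, let $\varphi(F)$ be the average of $f$ over the subsets of $F$. For $i\notin F$, the difference $\varphi(F\cup\{i\})-\varphi(F)$ is half the average of $\Delta_i$ over those subsets. Move from $[w]$ up to $[w]\cup P$ and then down to $P$, one element at a time. This expresses $\varphi(P)-\varphi([w])$ through at most $2w$ averages covered by Lemma 3.

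We can therefore estimate $\Lambda(S)-\varphi([w])$ within $2n^{1-\beta}$, simultaneously for all far $S$. This uses $Z_i$ only at sets within distance $2w$ of a prefix, so it reads $n^{O(\log n)}$ outcomes.

Run exponential weights as in Algorithm 1, for $T'=\lceil n^{2\gamma+2}\rceil$ rounds with $\eta=\sqrt{n/T'}$. Give each far set this estimate as its loss, and give every other set loss 1. Return all sets within distance $2w$ of a prefix of some round. The list size and the number of outcomes read are both $n^{O(\log n)}$.

If $S^*$ is on the list, the error is zero. Otherwise $S^*$ is far in every round, so its loss is at most $f(S^*)-\varphi([w])+2n^{1-\beta}$. In the same round, every set $S$ has loss at least $G_t(S)-\varphi([w])-2n^{1-\beta}$. The losses are bounded, so the average regret is $O(\sqrt{n/T'})$ (Freund & Schapire, 1997). Hence

$$\frac1{T'}\sum_t\hat f(x_t)-f(S^*)=O(n^{-\gamma-1/2}).$$

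Each $\hat f(x_t)$ is an average of prefix values, so some listed prefix has at most this error. The failure event of Lemma 3 adds at most $e^{-n}$ to the expectation.

**Part 2.** Put $\alpha=\min\{1,\gamma-k/2\}/3$, and set

$$m=\lceil n^\alpha\rceil,\qquad r=2\lfloor\tfrac\alpha2\log_2n\rfloor,\qquad\epsilon=n^{-k/2-\alpha}.$$

For an $r$-subset $A$ of $[m]$, define the submodular functions

$$f_A(S)=\frac14+\epsilon\Big(\min\{1,|S\setminus A|\}-\frac{|S\cap[m]|}m\Big),\qquad f_0(S)=\frac14+\epsilon\Big(1-\frac{|S\cap[m]|}m\Big).$$

They differ only on the $2^r\le n^\alpha$ subsets of $A$, and there by $\epsilon$. By (8), $\mathrm{KL}(P_{f_A}\|P_{f_0})\le Cn^{-\alpha}$. So the two tables have total variation distance $o(1)$.

The minimum of $f_A$ is $1/4-r\epsilon/m$. Call $S$ a *hit* if $S\subseteq A$ and $|S|\ge r/2$. For large $n$, every set that is not a hit has error at least $r\epsilon/(2m)\ge4n^{-\gamma}$.

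Draw $A$ uniformly. Under $f_0$ the list is independent of $A$, so each member is a hit with probability at most $(r/m)^{r/2}$. Consider an algorithm whose lists have size at most $\frac14(m/r)^{r/2}=n^{\Omega(\log n)}$. Under $f_A$, its list contains a hit with probability at most $1/4+o(1)$. Its expected error therefore exceeds $n^{-\gamma}$ for some $A$. ∎
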